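# What does privacy cost when learning high-performing algorithms? Sample complexity guarantees for private data-driven algorithm design

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of an algorithm are commonly chosen by evaluating it on past inputs. When those inputs are genomes, bids, or medical records, the choice should not expose any one of them. Without privacy, Balcan, DeBlasio, Dick, Kingsford, Sandholm, and Vitercik showed that about $\mathrm{VC}(\mathcal G^*)\log k$ training instances suffice when performance is a piecewise-constant function of the parameters with $k$ boundaries from a class $\mathcal G$. The logarithm matters because $k$ is often exponential. Known black-box reductions for differentially private learning pay a polynomial in $k$.

We prove a private counterpart of their theorem, for every boundary class and every input distribution. Suppose that $m$ examples suffice to privately predict, with constant error, on which side of a single boundary an unknown parameter vector lies. Then private tuning needs the non-private amount of data plus about $m\sqrt{\log k}$ instances. Both the non-private term and $m$ are necessary. The output is a small committee that answers the algorithm's comparisons by majority vote. Under a Helly-type condition, it is a single parameter vector. The theorem also gives a nearly linear bound for privately learning compositions of concept classes, and a private realizable-to-agnostic reduction for arbitrary finite label sets and bounded losses.

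## 1 Introduction

Many algorithms come with parameters, and the best setting depends on the inputs that arise in an application. In *data-driven algorithm design* [17], the parameters are learned from a training set of such inputs. Balcan et al. [5] gave a general bound on how large this set must be. On a fixed input, a collection of *boundary functions* typically divides the parameter space into regions on which performance is simple. If there are $k$ boundaries from a class $\mathcal G$ and performance is constant on each region, the sample complexity is $\tilde O(\mathrm{VC}(\mathcal G^*)\log k)$, where $\mathcal G^*$ is the dual class.

Their applications include genome analysis and mechanism design, where each training instance describes a person or a transaction. We therefore ask for tuning that is *differentially private* [16]. Privacy has a price even with one parameter and one boundary. Learning a threshold on an ordered domain of size $s$ takes $\Omega(\log^* s)$ examples [3, 13], although the VC-dimension is one.

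We ask whether the price of learning a single boundary is essentially the only price. There are two obstacles.

First, a run of the algorithm may go wrong if any one of its $k$ boundaries is predicted incorrectly. A union bound would require error $1/k$ per boundary.

Second, a training instance does not say which side of each boundary is correct. It only assigns a utility to each region. The learner must settle on regions that are consistent across instances, and that choice can itself leak information.

### 1.1 Our contributions

We view an algorithm as reading its parameters through *tests* from a class $\mathcal G$, such as comparisons between two scores. Our bound involves three quantities:

- $k$ is the number of tests made in one run.
- $V$ is the logarithm of the number of ways the algorithm can behave on $N$ instances as its parameters vary. In the setting of [5], $V=O(\mathrm{VC}(\mathcal G^*)\log(kN))$.
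- $m$ is the number of correctly labeled tests needed to privately learn $\mathcal G^*$ to error $1/8$.

Theorem 3.1 gives an $(\varepsilon,\delta)$-private learner whose expected utility is within $\alpha$ of that of the best parameters, provided that

$$N\;\ge\; O\!\left(\frac{V}{\alpha^2}\right)+\tilde O\!\left(\frac{V+m\sqrt{\log k}}{\alpha\varepsilon}\right).$$

The first term is the non-private bound. The term $m$ is necessary for every $\mathcal G$, and it is added to $V$ rather than multiplied by it. For a polynomial-time algorithm, $\log k$ is logarithmic in the input size, even when there are exponentially many boundaries in total. The theorem assumes nothing about the geometry of the tests or about the distribution.

The learner returns $O(\log(kN))$ outputs of the private learner for $\mathcal G^*$, and the algorithm answers each test by their majority vote. Theorem 3.9 gives conditions under which one parameter vector suffices. Our results concern sample complexity, and we make no claim about training time.

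**Proof insights.** Call the outcome of a run its *label*. We privately draw a table of random signs, with one sign for each instance and label. The table is biased so that one nearly optimal parameter vector collects unusually many positive signs. We then decode the table by maximizing a strongly concave function over fractional labelings.

The result is close to the planted labeling. Moreover, changing one instance moves it by only a constant in Euclidean norm, however many labels there are. We show that this is enough stability to round the fractional labels and pass them to any private learner for consistent data. This removes the second obstacle. For the first, we use boosting in which each instance spreads a bounded total weight over its $k$ tests.

**Parameterized algorithms.** Consider a one-parameter family on a finite instance space $\mathcal X$, whose performance oscillates at most $B$ times. At constant accuracy and privacy, $\tilde O(\log B+\log^*|\mathcal X|)$ instances suffice to learn a single parameter value. Neither term can be removed. We also obtain guarantees for sequence alignment and branch-and-bound.

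**Private learning.** Any fixed composition of $k$ concept classes with private sample complexities $m_1,\dots,m_k$ can be learned privately from $\tilde O(m_1+\dots+m_k)$ examples. This holds even in the agnostic setting.

### 1.2 Additional related research

#### 1.2.1 Prior research

**Dispersion.** Balcan, Dick, and Vitercik [6] give private configuration procedures whose accuracy depends on *dispersion*, a condition that prevents boundaries from clustering. We do not need this condition.

**Reductions for private learning.** Beimel, Nissim, and Stemmer [9] introduced the technique of relabeling a sample with the exponential mechanism [22] and then running a private learner. Alon et al. [2] extended it to improper learners. They also proved that Boolean compositions of $k$ privately learnable classes are privately learnable. Their bound is polynomial in $k$ and uses each component learner at accuracy of order $\alpha/k$. Li, Wang, and Ye [20] obtained a nearly optimal realizable-to-agnostic reduction for binary classification.

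These are the closest earlier results. They rely on the fact that one new example splits a binary labeling into at most two. In our setting, one instance can split a labeling into $k$ or more. The same argument then incurs privacy loss of order at least $\log k$, and removing that loss by subsampling costs a polynomial in $k$.

Sivakumar, Bun, and Gaboardi [26] reduce private multiclass learning to binary learning through the Littlestone dimension. Hopkins et al. [18] give realizable-to-agnostic reductions for general losses without privacy, and with privacy when public data is available.

**Techniques.** Our final filtering step is a form of the relabeling in [9]. As in [20], we score on the whole sample but relabel only a subsample. Our booster adapts the smooth boosting of [7, 12] to groups of tests. Random sign tables appear in locally private histograms [8], comparison with a planted model in [1], and stability through strong convexity in [10]. Lemma A.3 combines the ghost-sample approach of [27] with the exponential-weights argument of [21].

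#### 1.2.2 Recent research

Much is now known about the quantity $m$ that our theorem takes as input. There are bounds for thresholds [14] and halfspaces [19, 24], a bound nearly linear in the Littlestone dimension [23], and a combinatorial characterization [29]. Stemmer and Tsfadia [28] showed that $m$ is not bounded by a polynomial in the VC-dimension and the iterated logarithm of the Littlestone dimension. We therefore state our results in terms of $m$ itself.

## 2 Notation and problem statement

Let $\mathcal P$ be a set of *configurations*, let $\Sigma$ be a finite set of answers, and let $\mathcal G$ be a set of *tests* $g:\mathcal P\to\Sigma$. Let $\mathcal X$ be the set of problem instances. To avoid questions of measurability, we take $\mathcal X$ and $\mathcal G$ to be countable.

**Definition 2.1.** An *algorithm family of depth $k$* assigns to each $x\in\mathcal X$ a complete decision tree of depth $k$. Internal nodes are labeled by tests and edges by answers, so the leaves are identified with $\Sigma^k$. Each leaf $a$ has a utility $u(x,a)\in[0,1]$.

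An *oracle* is any map $o:\mathcal G\to\Sigma$. Following its answers on instance $x$ leads to a leaf $y_o(x)$, and we write $u_o(x)=u(x,y_o(x))$. The oracle sees only the test. In particular, utilities may depend on a ground truth that is unavailable at run time.

We identify a configuration $\rho$ with the oracle $g\mapsto g(\rho)$. These oracles form the *dual class* $\mathcal G^*$.

For a distribution $\mathcal D$ on $\mathcal X$, let $u_o(\mathcal D)=\mathbb E_{x\sim\mathcal D}\,u_o(x)$. A procedure that maps $\mathcal S\sim\mathcal D^N$ to an oracle $o$ has *regret*
$$\sup_{\rho\in\mathcal P}u_\rho(\mathcal D)-\mathbb E\,u_o(\mathcal D).$$
All of our upper bounds hold for every $\mathcal D$.

Throughout, $V\ge1$ is a number such that, for all $x_1,\dots,x_N\in\mathcal X$,
$$\big|\{(y_\rho(x_1),\dots,y_\rho(x_N)):\rho\in\mathcal P\}\big|\le e^V.$$

In [5], a family is called $(\mathcal F,\mathcal G,k)$-*piecewise decomposable* if each instance has $k$ binary tests in $\mathcal G$ whose answers select a function in $\mathcal F$ that gives the utility. When $\mathcal F$ consists of constants, asking these tests in order gives a family of depth $k$. By Sauer's lemma, we may take $V=1+\mathrm{VC}(\mathcal G^*)\ln(ekN)$. We treat general $\mathcal F$ in Section 3.3.

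A procedure $\mathcal A$ is $(\varepsilon,\delta)$-*private* if
$$\Pr[\mathcal A(\mathcal S)\in O]\le e^\varepsilon\Pr[\mathcal A(\mathcal S')\in O]+\delta$$
for every event $O$ and all inputs $\mathcal S,\mathcal S'$ that differ in one entry.

**Definition 2.2.** An $(m,\gamma,\delta_0)$-*learner* for $\mathcal G^*$ is a $(1,\delta_0)$-private procedure from $(\mathcal G\times\Sigma)^m$ to oracles with the following guarantee. For every $\rho$ and every distribution $\mu$ on $\mathcal G$, given $m$ independent examples $(g,g(\rho))$ with $g\sim\mu$, its output $o$ satisfies
$$\mathbb E\,\mu\{g:o(g)\ne g(\rho)\}\le\gamma.$$
The learner is *proper* if it always outputs a configuration.

We assume $N\ge3$, $0<\varepsilon\le1$, and $0<\delta\le1/N$. We set $L=\lceil\ln(1/\delta)\rceil+1\ge3$. The notation $\tilde O$ hides factors polynomial in $L$ and in the logarithms of the displayed terms. For a term $\ln k$, it may thus hide powers of $\ln\ln k$.

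## 3 Privacy guarantees for data-driven algorithm design

**Theorem 3.1.** *Suppose $\mathcal G^*$ has an $(m,\frac18,\delta/\ln(kN))$-learner. Then every algorithm family of depth $k$ has an $(\varepsilon,\delta)$-private procedure with regret*
$$O\!\left(\sqrt{\frac VN}+\frac{L\big(V+m\sqrt{L\ln(kN)}\big)}{\varepsilon N}\right).$$
*Its output is the majority vote of $O(\ln(kN))$ outputs of the learner.*

The proof has two parts, joined by the following notion. A *record* is a triple $(j,x,a)\in\mathbb N\times\mathcal X\times\Sigma^k$, where the index $j$ only serves to distinguish copies. An oracle $o$ *misses* the record if $y_o(x)\ne a$. A set of records is *realizable* if some configuration misses none of them. Two sets are *adjacent* if one is obtained from the other by adding a record.

An *$M$-fitter* is a procedure that maps finite sets of records to oracles and has two properties:

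1. It is $(1,\delta)$-private with respect to adjacent sets.
2. On every realizable set of at most $N$ records, it misses at most $M$ of them in expectation.

**Lemma 3.2.** *If an $M$-fitter exists, there is an $(\varepsilon,\delta)$-private procedure that returns an output of the fitter and has regret*
$$O\!\left(\sqrt{\frac VN}+\frac{L(V+M)}{\varepsilon N}\right).$$

The *items* of a record $(j,x,a)$ are the $k$ test–answer pairs on the path to $a$ in the tree of $x$.

**Lemma 3.3.** *Let $h\ge2$ and $T=\lceil8h\ln(kN)\rceil$. Suppose $\mathcal G^*$ has an $(m,\frac1{4h},\delta_0)$-learner, where $\delta_0=2\delta/(h\ln(kN))$. Then there is a procedure that maps a set of records to $T$ outputs of the learner and is $(1,\delta)$-private with respect to adjacent sets.*

*Call a record bad if one of its items is answered incorrectly by at least $T/h$ of these outputs. On every realizable set of at most $N$ records, the expected number of bad records is $O(m\sqrt{TL})$.*

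*Proof of Theorem 3.1.* Apply Lemma 3.3 with $h=2$. Answer each test with the most common answer among the $T$ outputs. This oracle misses only bad records, so we obtain an $O(m\sqrt{TL})$-fitter. Now apply Lemma 3.2. ∎

### 3.1 Proof of Lemma 3.2

Set
$$b=\lceil400/\varepsilon\rceil,\qquad n=\lfloor N/b\rfloor,\qquad \eta=\varepsilon/4,\qquad p=\frac1{7000L}.$$
If $n=0$, the regret bound is trivial, and we run the fitter on the empty set. Otherwise $n=\Theta(\varepsilon N)$, and the procedure is as follows.

1. **Select.** Let $q(\rho)=\sum_{x\in\mathcal S}u_\rho(x)$. Split the first $nb$ instances into $n$ groups of size $b$. Independently choose $x_j$ uniformly from group $j$.

2. **Plant.** For a table $A\in\{-1,1\}^{[n]\times\Sigma^k}$, define
$$\lambda_\rho(A)=\prod_{j=1}^n\Big(1+\tfrac12A_{j,y_\rho(x_j)}\Big),\qquad W(A)=\max_{\rho\in\mathcal P}e^{\eta q(\rho)}\lambda_\rho(A).$$
Draw $A$ with probability proportional to $W(A)$.

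3. **Decode.** Let $\mathbf 1_\rho\in\{0,1\}^{[n]\times\Sigma^k}$ be the indicator of the pairs $(j,y_\rho(x_j))$. Let $z$ be the unique maximizer of
$$\langle A,z\rangle-\tfrac1{16}\|z\|_2^2$$
over the convex hull of $\{\mathbf 1_\rho:\rho\in\mathcal P\}$.

4. **Round.** Form a set $\mathcal R$ by including each record $(j,x_j,a)$ independently with probability $pz_{j,a}^2$.

5. **Filter and fit.** Let $\mathcal K(\mathcal R)$ be the collection of distinct sets
$$\{r\in\mathcal R:\rho\text{ does not miss }r\},\qquad\rho\in\mathcal P.$$
Draw $K\in\mathcal K(\mathcal R)$ with probability proportional to $2^{|K|}$. Return the output of the fitter on $K$.

The maximum in Step 2 is over finitely many values, so it is attained. Each row $z_j=(z_{j,a})_a$ is a probability vector.

#### Privacy

Fix an event $O$. For a set of records $\mathcal R$, define
$$\varphi(\mathcal R)=\delta+\Pr[\text{Step 5 on }\mathcal R\text{ returns an oracle in }O].$$
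Note that $0<\varphi\le2$.

**Claim 3.4.** *If $\mathcal R$ and $\mathcal R'$ are adjacent, then $\varphi(\mathcal R)\le9\varphi(\mathcal R')$.*

*Proof.* Let $\varphi_0(K)=\delta+\Pr[\text{the fitter on }K\text{ returns an oracle in }O]$. Since the fitter is $(1,\delta)$-private and $2\delta\le e\delta$, the values of $\varphi_0$ on adjacent sets differ by a factor of at most $e$.

Compare Step 5 on a set $\mathcal R$ and on $\mathcal R\cup\{r\}$. The map $K'\mapsto K'\setminus\{r\}$ sends $\mathcal K(\mathcal R\cup\{r\})$ onto $\mathcal K(\mathcal R)$. The preimages of $K$ have total weight between $2^{|K|}$ and $3\cdot2^{|K|}$. Hence the normalizing constant also grows by a factor between 1 and 3.

It follows that the laws of $K$ and $K'\setminus\{r\}$ are within a factor of 3 of each other. The two values of $\varphi$ are therefore within a factor of $3e\le9$, in both directions. ∎

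We regard $z$ as a vector indexed by records. Its entry at $(j,x_j,a)$ is $z_{j,a}$, and all other entries are zero.

**Claim 3.5.** *Fix $A$. Let $z$ and $z'$ be the results of Step 3 for two tuples $(x_1,\dots,x_n)$ that differ only at position $i$. Then $\|z-z'\|_2^2\le35$.*

*Proof.* Deleting row $i$ maps the two feasible polytopes onto the same polytope $Q$. For $s\in Q$, put
$$F(s)=\sum_{j\ne i}\Big(\langle A_j,s_j\rangle-\tfrac1{16}\|s_j\|_2^2\Big).$$
Let $\psi(s)$ be the maximum of $\langle A_i,s_i\rangle-\frac1{16}\|s_i\|_2^2$ over the rows $s_i$ that extend $s$ to a point of the first polytope. Define $\psi'$ in the same way for the second polytope. Both functions are concave and take values in $[-\frac{17}{16},1]$.

Let $s$ and $s'$ be $z$ and $z'$ with row $i$ deleted. They maximize $F+\psi$ and $F+\psi'$, respectively. Strong concavity gives
$$(F+\psi)(s)-(F+\psi)(s')\ge\tfrac1{16}\|s-s'\|_2^2,$$
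$$(F+\psi')(s')-(F+\psi')(s)\ge\tfrac1{16}\|s-s'\|_2^2.$$
When we add these inequalities, $F$ cancels. This leaves $\frac18\|s-s'\|_2^2\le2\cdot\frac{33}{16}$, so $\|s-s'\|_2^2\le33$. The two versions of row $i$ contribute at most 2 more. ∎

The next claim converts Euclidean stability into privacy. For a finitely supported vector $z$ with entries in $[0,1]$, let $\mathcal R_z$ contain each record $r$ independently with probability $pz_r^2$.

**Claim 3.6.** *If $\|z-z'\|_2^2\le35$, then $\mathbb E\varphi(\mathcal R_z)\le e^3\,\mathbb E\varphi(\mathcal R_{z'})+2e\delta$.*

*Proof.* Let $\tau=1/(3L)$ and $w_r=\min\{z_r,(1+\tau)z'_r\}$. We compare $z$ with $w$, and then $w$ with $z'$.

If $w_r<z_r$, then $z_r-z'_r\ge\tau z_r/2$. Therefore, for every $r$,
$$z_r^2-w_r^2\le 4(z_r-z'_r)^2/\tau.$$
We can obtain $\mathcal R_z$ from $\mathcal R_w$ by adding each absent record $r$ independently with probability
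$$\frac{p(z_r^2-w_r^2)}{1-pw_r^2}\le2p(z_r^2-w_r^2).$$
These probabilities sum to at most $840pL$. Hence the number $J$ of added records satisfies $\mathbb E[9^J\mid\mathcal R_w]\le\exp(8\cdot840pL)\le e$. By Claim 3.4,
$$\mathbb E\varphi(\mathcal R_z)\le e\,\mathbb E\varphi(\mathcal R_w).\tag{1}$$

Next, let $\Lambda$ be the likelihood ratio of $\mathcal R_w$ with respect to $\mathcal R_{z'}$. It exists because $w_r=0$ whenever $z'_r=0$. Under the law of $\mathcal R_{z'}$, it is a product of independent factors $1+\xi_r$ with $\mathbb E\xi_r=0$, one for each $r$ with $z'_r>0$.

If $r$ is present, then $\xi_r\le(1+\tau)^2-1\le1/L$. If $r$ is absent, then $\xi_r\le2p\le1/L$. Moreover,
$$\mathbb E\xi_r^2=\frac{p^2(w_r^2-z_r'^2)^2}{pz_r'^2(1-pz_r'^2)}\le2p(2+\tau)^2(w_r-z'_r)^2\le10p(z_r-z'_r)^2.$$
For $-1\le\xi\le1/L$, we have $(1+\xi)^L\le e^{L\xi}\le1+L\xi+L^2\xi^2$. Thus
$$\mathbb E\,\Lambda(\mathcal R_{z'})^L\le\exp(350pL^2)=e^{L/20}.$$
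Since $L\ge3$, it follows that
$$\Pr[\Lambda(\mathcal R_w)>e^2]\le e^{L/20}e^{-2(L-1)}\le e^{-L}\le\delta.$$
Therefore $\mathbb E\varphi(\mathcal R_w)\le e^2\,\mathbb E\varphi(\mathcal R_{z'})+2\delta$. Combining this with (1) proves the claim. ∎

Let $P(q;\mathbf x)$ be the probability that Steps 2–5 return an oracle in $O$ when they use the score $q$ and the tuple $\mathbf x=(x_1,\dots,x_n)$. This is defined even if $q$ and $\mathbf x$ come from different samples.

Changing one entry of $\mathbf x$ changes each $W(A)$ by a factor of at most 3. It therefore changes the probability of each table by a factor of at most 9. By Claims 3.5 and 3.6, if $\mathbf x$ and $\mathbf x'$ differ in one entry, then
$$P(q;\mathbf x)\le9e^3P(q;\mathbf x')+(e^3+2e)\delta\le200P(q;\mathbf x')+26\delta.\tag{2}$$
If $\|q-q'\|_\infty\le1$, the probability of each table changes by a factor of at most $e^{2\eta}$. Hence
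$$P(q;\mathbf x)\le e^{\varepsilon/2}P(q';\mathbf x).\tag{3}$$

Changing one instance of $\mathcal S$ changes $q$ by at most 1. It also changes the law of at most one $x_j$, by at most $1/b$ in total variation. Let $\pi$ and $\pi'$ be the probabilities of $O$ before and after the change. By (2), (3), and Lemma A.1,
$$\pi\le e^{\varepsilon/2}\big((1+199/b)\pi'+26\delta/b\big)\le e^\varepsilon\pi'+\delta.$$
The procedure is thus $(\varepsilon,\delta)$-private.

#### Regret

Let $\rho^*$ attain the maximum defining $W(A)$, with ties broken by a fixed rule. It is used only in the analysis. Put
$$y_j=y_{\rho^*}(x_j),\qquad \Delta=\sum_{j=1}^n(1-z_{j,y_j}),\qquad q_{\max}=\max_\rho q(\rho).$$

**Claim 3.7.** *For every $\mathcal S$ and every outcome of Step 1, we have $\mathbb E[q_{\max}-q(\rho^*)]\le2V/\eta$ and $\mathbb E\Delta\le128V$.*

*Proof.* Configurations that reach the same leaves on $\mathcal S$ are interchangeable here. We may thus assume that $\mathcal P$ has at most $e^V$ elements. Define
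$$\Gamma(\rho,A)=\max_{\rho'}\Big(\tfrac14\big|\{j:y_{\rho'}(x_j)\ne y_\rho(x_j)\}\big|-\langle A,\mathbf 1_\rho-\mathbf 1_{\rho'}\rangle\Big)\ge0.$$

The function $\lambda_\rho$ is a probability density with respect to the uniform law $U$ on tables. Let $\mathbb E_\rho$ denote expectation under this density. The entries of the table are then independent. Those at $(j,y_\rho(x_j))$ have mean $\frac12$, and all others have mean zero.

If $\rho'$ and $\rho$ reach different leaves on $x_j$, the variable $X_j=A_{j,y_\rho(x_j)}-A_{j,y_{\rho'}(x_j)}$ lies in $[-2,2]$ and has mean $\frac12$. Hoeffding's lemma gives
$$\mathbb E_\rho\,e^{(1/4-X_j)/8}\le e^{-1/32}e^{1/32}=1.$$
Multiplying over these $j$ and summing over $\rho'$ yields $\mathbb E_\rho\,e^{\Gamma(\rho,A)/8}\le e^V$.

The normalizing constant $Z=\mathbb E_UW$ is at least $e^{\eta q_{\max}}$. So, for the table drawn in Step 2,
$$\mathbb E\,e^{\eta(q_{\max}-q(\rho^*))+\Gamma(\rho^*,A)/8}
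=\frac{e^{\eta q_{\max}}}{Z}\,\mathbb E_U\big[\lambda_{\rho^*}(A)e^{\Gamma(\rho^*,A)/8}\big]
\le\sum_\rho\mathbb E_\rho\,e^{\Gamma(\rho,A)/8}\le e^{2V}.$$
Both terms in the exponent are nonnegative. Jensen's inequality therefore gives the first assertion, as well as $\mathbb E\,\Gamma(\rho^*,A)\le16V$.

Since $z$ is a convex combination of the vectors $\mathbf 1_{\rho'}$, the definition of $\Gamma$ implies
$$\langle A,\mathbf 1_{\rho^*}-z\rangle\ge\Delta/4-\Gamma(\rho^*,A).$$
On the other hand, the optimality of $z$ gives
$$\langle A,\mathbf 1_{\rho^*}-z\rangle\le\tfrac1{16}\big(n-\|z\|_2^2\big)\le\tfrac1{16}\sum_j(1-z_{j,y_j}^2)\le\Delta/8.$$
Hence $\Delta\le8\Gamma(\rho^*,A)$, which proves the second assertion. ∎

**Claim 3.8.** *The output $o$ satisfies $\mathbb E\,|\{j:y_o(x_j)\ne y_j\}|=O(L(V+M))$.*

*Proof.* Condition on $\mathcal S$ and on Steps 1–3. In expectation, $\rho^*$ misses at most $p\Delta$ records of $\mathcal R$.

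Given $\mathcal R$, the set $K$ has entropy $H\le\ln|\mathcal K(\mathcal R)|\le V$. Also,
$$H+\mathbb E|K|\ln2=\ln\sum_{K'\in\mathcal K(\mathcal R)}2^{|K'|}.$$
So $\mathbb E|K|$ is within $2V$ of the largest size of a set in $\mathcal K(\mathcal R)$. The set $K$ is realizable and has at most $n$ records. Therefore $o$ misses at most $p\Delta+2V+M$ records of $\mathcal R$ in expectation.

Let $r_j=(j,x_j,y_j)$, and let $E_j$ be the event that $o$ misses $r_j$. All but at most $2\Delta$ indices satisfy $z_{j,y_j}\ge\frac12$. For such an index, $\Pr[r_j\in\mathcal R]\ge p/4$. Applying Claim 3.4 to $\mathcal R$ and $\mathcal R\cup\{r_j\}$ gives
$$\Pr[E_j]\le9\Pr[E_j\mid r_j\in\mathcal R]+9\delta\le\frac{36}{p}\Pr[E_j\text{ and }r_j\in\mathcal R]+9\delta.$$
Summing over $j$, we obtain
$$\sum_j\Pr[E_j]\le2\Delta+\frac{36}{p}(p\Delta+2V+M)+9n\delta.$$
The claim follows from Claim 3.7 and $n\delta\le1$. ∎

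It remains to pass to fresh instances. Fix the positions chosen in Step 1. We generate the selected instances by drawing independent pairs $x_j^0,x_j^1\sim\mathcal D$ and uniform bits $\sigma_j$, and setting $x_j=x_j^{\sigma_j}$.

Condition on the pairs and on the unselected instances. By (2) and (3), flipping one bit $\sigma_j$ changes the law of $o$ by a factor of at most $330$, up to an additive $43\delta$. Since $2n\le N$, the configurations induce at most $e^V$ leaf vectors on the $2n$ paired instances.

Apply Lemma A.3, where $\mathcal N$ is this set of vectors, $\nu^*$ is the vector of $\rho^*$, and the loss indicates that $o$ and $\nu$ reach different leaves. Then remove the conditioning. The instances $x_j^{1-\sigma_j}$ are independent of $(o,\rho^*)$, so Claim 3.8 gives
$$\mathbb E\Pr_{x\sim\mathcal D}[y_o(x)\ne y_{\rho^*}(x)]=O\!\left(\frac{L(V+M)}n+\delta\right)=O\!\left(\frac{L(V+M)}{\varepsilon N}\right).\tag{4}$$

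Finally, symmetrization and Massart's lemma [25, Chapter 26] give
$$\mathbb E\sup_\rho\big(q(\rho)/N-u_\rho(\mathcal D)\big)=O\big(\sqrt{V/N}\big).$$
We also have $\mathbb E\,q_{\max}/N\ge\sup_\rho u_\rho(\mathcal D)$. By Claim 3.7, the regret of $\rho^*$ is thus $O(\sqrt{V/N}+V/(\varepsilon N))$. Utilities lie in $[0,1]$, so replacing $\rho^*$ by $o$ adds at most the quantity in (4). This proves Lemma 3.2. ∎

### 3.2 Proof of Lemma 3.3

Let $K$ be the input set, and put $\kappa=\lceil12m\sqrt{TL}\rceil$. The procedure produces $o_1,\dots,o_T$ in $T$ rounds.

In round $t$, give each item weight $2^c$, where $c$ is the number of oracles among $o_1,\dots,o_{t-1}$ that answer it incorrectly. Let $w_t(r)$ be the total weight of the $k$ items of record $r$. We assign probabilities to records as follows.

- If $|K|>\kappa$, let $\mu_t(r)=\min\{s_tw_t(r),1/\kappa\}$. Here $s_t>0$ is the unique number for which these values sum to one.
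- If $|K|\le\kappa$, let $\mu_t(r)=1/\kappa$, and put the remaining probability on a fixed dummy example.

Let $\mathcal D_t$ be the distribution that splits each $\mu_t(r)$ among the items of $r$ in proportion to their weights. We obtain $o_t$ by running the learner on $m$ independent draws from $\mathcal D_t$.

**Privacy.** Fix $o_1,\dots,o_{t-1}$ and add a record to $K$. The new record receives probability at most $1/\kappa$. No other probability increases, including that of the dummy. Hence $\mathcal D_t$ changes by at most $1/\kappa$ in total variation.

Let $\varepsilon_1=2m/\kappa\le1/(6\sqrt{TL})$. Applying Lemma A.1 to each of the $m$ draws shows that one round is $(\varepsilon_1,\varepsilon_1\delta_0)$-private. Since $T\le9h\ln(kN)$ and $L\ge3$,
$$T\varepsilon_1\delta_0\le\frac{\sqrt{3h\ln(kN)}}6\cdot\frac{2\delta}{h\ln(kN)}\le\frac\delta2.$$
Lemma A.2 with $\delta'=\delta/2$ now shows that the $T$ rounds together are $(1,\delta)$-private.

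**Accuracy.** Suppose $K$ is realizable and $|K|\le N$. If $|K|\le\kappa$, there is nothing to prove, so assume $|K|>\kappa$. Define
$$\chi(y)=\begin{cases}y,&y\le1/\kappa,\\(1+\ln(\kappa y))/\kappa,&y>1/\kappa,\end{cases}
\qquad
\Psi_t=\min_{s>0}\Big(\sum_{r\in K}\chi(sw_t(r))-\ln s\Big).$$
The function $\chi$ is concave, and $y\chi'(y)=\min\{y,1/\kappa\}$. Differentiating with respect to $\ln s$ shows that the minimum is attained at $s_t$. In particular, $\Psi_1=1+\ln(k|K|)$.

Let $\beta_t(r)$ be the weighted fraction of the items of $r$ that $o_t$ answers incorrectly. Then $w_{t+1}(r)=(1+\beta_t(r))w_t(r)$. The error of $o_t$ on $\mathcal D_t$ is $\beta_t=\sum_r\mu_t(r)\beta_t(r)$. Evaluating the expression for $\Psi_{t+1}$ at $s_t$ and using concavity gives
$$\Psi_{t+1}\le\Psi_t+\beta_t.$$

Suppose at least $\kappa$ records are bad. Each of them has $w_{T+1}(r)\ge2^{T/h}$. For all $y>0$, we have $\chi(y)\ge0$ and $\chi(y)\ge(1+\ln(\kappa y))/\kappa$. Applying the second bound to $\kappa$ bad records gives $\Psi_{T+1}\ge1+(T/h)\ln2$. Therefore
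$$\sum_{t=1}^T\beta_t\ge\frac Th\ln2-\ln(kN).\tag{5}$$

Because $K$ is realizable, $\beta_t\in[0,1]$ has conditional expectation at most $1/(4h)$ given the earlier rounds. Hence
$$\mathbb E\,e^{\sum_t\beta_t}\le e^{(e-1)T/(4h)}.$$
Since $\ln2-(e-1)/4\ge\frac14$, Markov's inequality bounds the probability of (5) by $kNe^{-T/(4h)}\le1/N$. The expected number of bad records is thus at most $\kappa+1$. ∎

### 3.3 Returning a single configuration

Following Bousquet et al. [11], we say that $\mathcal G^*$ has *projection number at most $h$* if the following holds. For every finite sequence $\rho_1,\dots,\rho_T$, there is a configuration $\rho$ such that $g(\rho)=a$ whenever more than $(1-1/h)T$ of the $\rho_t$ satisfy $g(\rho_t)=a$.

For example, suppose $\mathcal P\subseteq\mathbb R^d$ is convex and the tests are halfspaces. Consider the subsequences containing more than $dT/(d+1)$ of the points. Any $d+1$ of them share a point, so by Helly's theorem their convex hulls all have a point in common. The projection number is therefore at most $d+1$.

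**Theorem 3.9.** *Suppose $\mathcal G^*$ has projection number at most $h$, where $h\ge2$, and has a proper $(m,\frac1{4h},2\delta/(h\ln(kN)))$-learner. Then there is an $(\varepsilon,\delta)$-private procedure that returns a single configuration and has regret*
$$O\!\left(\sqrt{\frac VN}+\frac{L\big(V+m\sqrt{hL\ln(kN)}\big)}{\varepsilon N}\right).$$

*Proof.* Apply the definition of the projection number to the $T$ configurations from Lemma 3.3. The resulting configuration misses only bad records. This gives an $O(m\sqrt{TL})$-fitter, and Lemma 3.2 applies. ∎

Theorem 3.9 also covers $(\mathcal F,\mathcal G,k)$-piecewise decomposable families with non-constant pieces. After the $k$ boundary tests select $f\in\mathcal F$, the tree asks whether $f(\rho)\ge i/N$ for each $i\in[N]$. The leaf's utility is the fraction of positive answers, which is within $1/N$ of the true utility.

The depth becomes $k+N$, and the hypotheses of the theorem now refer to the enlarged class of tests. Applying Sauer's lemma to the two kinds of tests in turn, as in [5], allows
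$$V=1+\mathrm{VC}(\mathcal G^*)\ln(ekN)+\mathrm{Pdim}(\mathcal F^*)\ln(eN^2).$$

### 3.4 Lower bounds

Neither $m$ nor the non-private term can be removed from Theorem 3.1.

**Theorem 3.10.** *The following statements hold.*

1. *For every $\mathcal G$, there is a family of depth 1 for which any $(1,\delta)$-private procedure with $N$ instances and regret at most $\frac18$ is an $(N,\frac18,\delta)$-learner for $\mathcal G^*$.*
2. *For every $v\ge1$ and every power of two $k\ge4$, there is a family of depth $k$ with $\mathrm{VC}(\mathcal G^*)=v$ and $V=v\ln k$. For all sufficiently small $\alpha$, regret $\alpha$ on this family requires $\Omega(V/\alpha^2)$ instances, even without privacy.*

*Proof.* For the first statement, let the instances be the pairs $(g,a)\in\mathcal G\times\Sigma$. The tree asks $g$. It has utility 1 if the answer is $a$, and 0 otherwise. On distributions labeled by a configuration, regret equals expected prediction error.

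For the second, let $\mathcal P=\{0,\dots,k-1\}^v$, with tests of the form $\rho[i]\le c$. An instance is a triple $(i,l,c')\in[v]\times[\log_2k]\times\{0,1\}$. Its tree asks all $k$ tests on coordinate $i$. It has utility 1 if the answers describe a number whose $l$-th bit is $c'$, and 0 otherwise.

Every oracle is then dominated by a configuration. The problem is thus agnostic learning of all Boolean functions on $v\log_2k$ points. This requires $\Omega(v\log k/\alpha^2)$ examples [4, Theorem 5.2]. ∎

### Applications of the main theorem to representative function classes

**One parameter with a bounded number of oscillations.** Cohen et al. [14] showed that, at constant accuracy, thresholds on an ordered set of size $s$ have a proper private learner with $\tilde O(\log^*s)$ examples.

**Corollary 3.11.** *Let $\mathcal X$ be finite and let $\mathcal P$ be an interval. Suppose every set $\{\rho:u_\rho(x)\ge t\}$ is a union of at most $B$ intervals, where $B\ge2$. Then there is an $(\varepsilon,\delta)$-private procedure that returns a single parameter value and has regret*
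$$\tilde O\!\left(\sqrt{\frac{\ln B}N}+\frac{\ln B+\log^*|\mathcal X|}{\varepsilon N}\right).$$

*Proof.* Round the utilities down to multiples of $1/N$. On each instance, the rounded utility is determined by at most $2BN$ tests of the form $\rho<c$ or $\rho\le c$. Binary search over these tests gives depth $O(\ln(BN))$. We may take $e^V=2BN^2+1$.

There are at most $2BN|\mathcal X|$ tests in total. The distinct non-constant tests are linearly ordered by inclusion, and $\mathcal G^*$ is the class of thresholds on that order. Its projection number is at most 2. The result follows from Theorem 3.9 and the learner of [14]. ∎

The term $\ln B$ is necessary by Theorem 3.10 with $v=1$. The term $\log^*|\mathcal X|$ is necessary for small $\delta$ by the lower bound for thresholds [3].

**Linear boundaries.** Nissim, Tsfadia, and Yan [24, Theorem 4] showed that, for finite $Z\subset\mathbb R$, halfspaces on $Z^d$ have a private learner with $\tilde O(d^{5.5}\log^*|Z|)$ examples at constant accuracy.

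**Corollary 3.12.** *Let $\mathcal X$ be finite and $\mathcal P\subseteq\mathbb R^d$. Suppose that, on each instance, utility is piecewise constant with $k\ge2$ halfspace boundaries. Then there is an $(\varepsilon,\delta)$-private procedure that returns a majority vote and has regret*
$$\tilde O\!\left(\sqrt{\frac{d\ln k}N}+\frac{d\ln k+d^{5.5}\sqrt{\ln k}\,\log^*|\mathcal X|}{\varepsilon N}\right).$$

*Proof.* Up to complementation, each test has the form $a\cdot\rho\le\theta$. A configuration acts as a halfspace on the coefficient vectors $(a,\theta)\in\mathbb R^{d+1}$. The coefficients take at most $(d+1)k|\mathcal X|$ distinct values, and $V=O(d\ln(kN))$. Apply Theorem 3.1. ∎

Any other private learner for halfspaces can be substituted in this corollary.

## 4 Parameterized algorithms from biology and optimization

The table below applies the two corollaries to decompositions given in [5]. Here $n$ is the instance size and $\tau$ is a cap on the size of the search tree. Utilities are scaled to $[0,1]$, and $\mathcal X$ is any finite set of instances.

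| Algorithm family | $V$, up to factors of $\ln N$ | Output |
|---|---|---|
| RNA folding | $O(\ln n)$ | One parameter value |
| Prediction of topologically associating domains | $O(n^2)$ | One parameter value |
| Greedy knapsack and independent set | $O(\ln n)$ | One parameter value |
| $s$-linear rounding of semidefinite programs | $O(\ln n)$ | One parameter value |
| Pairwise sequence alignment with $d$ features | $O(dn\ln n)$ | Majority vote |
| Branch-and-bound with $d$ scoring rules | $O(d\tau\ln n)$ | Majority vote |

Up to logarithmic factors, the middle column is the non-private bound of [5]. In the first four rows, privacy at constant $\varepsilon$ costs only logarithmic factors and an additive $\log^*|\mathcal X|$. In the last two rows, for fixed $d$, the additional term is $\log^*|\mathcal X|$ times the square root of the non-private bound, up to logarithmic factors.

## 5 Strengthening prior research on private learning

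### 5.1 Compositions of concept classes

Let $\mathcal H_1,\dots,\mathcal H_k$ be binary concept classes with VC-dimensions $v_1,\dots,v_k$. A *composition* is a fixed rule that, given an input, evaluates $h_1\in\mathcal H_1,\dots,h_k\in\mathcal H_k$ in order. Each $h_i$ is evaluated at one point, which may depend on the input and on the earlier answers. The prediction is a fixed function of the input and the $k$ answers. This includes the Boolean compositions of Alon et al. [2], as well as feedforward circuits whose gates are learned.

**Corollary 5.1.** *Suppose each $\mathcal H_i$ has an $(m_i,\frac1{16},\delta_0)$-learner, where $\delta_0=\delta/\ln(kN)$. Then every composition has an $(\varepsilon,\delta)$-private agnostic learner with expected excess error*
$$\tilde O\!\left(\sqrt{\frac{1+\sum_iv_i}N}+\frac{\sum_im_i}{\varepsilon N}\right).$$

*Proof.* Let $\mathcal P=\prod_i\mathcal H_i$. A test of *type $i$* evaluates $h_i$ at a point. Applying Sauer's lemma to the components in order shows that we may take $V=1+\sum_iv_i\ln(eN)$. The usual lower bound for learning gives $v_i=O(m_i)$. By Theorem 3.1, it suffices to construct a learner for $\mathcal G^*$ with $O(\sum_im_i)$ examples.

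Take $m'=16\sum_im_i$ examples. For each $i$, pass the first $m_i$ examples of type $i$ to the $i$-th learner, in random order. If there are too few, first pad them with a fixed dummy example.

Suppose type $i$ has probability $p_i>0$, and let $C_i$ be its number of occurrences. Then
$$\Pr[C_i<m_i]\le m_i\,\mathbb E\frac1{1+C_i}\le\frac{m_i}{m'p_i}.$$
The expected error is therefore at most $\frac1{16}+\sum_im_i/m'=\frac18$.

Replacing one example changes the input multisets of at most two learners, each in one element. The procedure is thus $(2,2\delta_0)$-private. Now select each of the $m'$ examples at random from its own group of four. By Lemma A.1, the result is a $(4m',\frac18,\delta_0)$-learner. ∎

Linear growth in $k$ is necessary even without privacy. Parities on $k$ bits have VC-dimension $k$, and they are a composition of $k$ classes with two elements each.

### 5.2 From realizable to agnostic learning

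The case $k=1$ extends the binary reductions of [2, 9, 20] to arbitrary finite label sets and arbitrary bounded losses. An example now consists of a point and a loss function $\Sigma\to[0,1]$.

**Corollary 5.2.** *Let $\mathcal H$ be a class of $\Sigma$-valued functions with Natarajan dimension $v\ge1$. Suppose it has an $(m,\frac18,\delta/\ln N)$-learner. Then it has an $(\varepsilon,\delta)$-private agnostic learner with expected excess loss*
$$\tilde O\!\left(\sqrt{\frac{v\ln|\Sigma|}N}+\frac{v\ln|\Sigma|+m}{\varepsilon N}\right).$$

*Proof.* Use one test per example, which evaluates the hypothesis at the example's point. Let the utility be one minus the loss. By Natarajan's lemma [25, Chapter 29], we may take $e^V=(N|\Sigma|^2)^v$. Apply Theorem 3.1. ∎

## 6 Conclusions

We showed that privately tuning an algorithm reduces to privately learning one of its tests. Up to logarithmic factors, the sample complexity is the non-private bound plus the cost of that single learning problem. The main step is a way to choose consistent, nearly optimal labels for the training instances whose stability does not depend on the number of possible labels.

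Three questions remain open. We do not know whether the factor $\sqrt{\log k}$ multiplying $m$ is necessary. We do not know whether a proper learner for the tests always yields a single configuration at comparable cost when the projection number is unbounded. Finally, it would be useful to identify families for which the planting and decoding steps can be carried out in polynomial time.

## A Helpful lemmas

The first lemma is a standard form of privacy amplification by sampling.

**Lemma A.1.** *Let $C\ge1$. Let $f$ take values in $[0,1]$ and satisfy $f(x)\le Cf(x')+\delta'$ for all $x,x'$. If $\mu$ and $\mu'$ have total variation distance at most $\tau$, then*
$$\mathbb E_\mu f\le(1+(C-1)\tau)\,\mathbb E_{\mu'}f+\tau\delta'.$$

*Proof.* We have
$$\mathbb E_\mu f-\mathbb E_{\mu'}f\le\tau(\sup f-\inf f)\le\tau\big((C-1)\inf f+\delta'\big),$$
and $\inf f\le\mathbb E_{\mu'}f$. ∎

**Lemma A.2** (Advanced composition [15]). *For every $\delta'\in(0,1)$, an adaptive composition of $T$ procedures, each $(\varepsilon_1,\delta_1)$-private, is private with parameters*
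$$\Big(\varepsilon_1\sqrt{2T\ln(1/\delta')}+T\varepsilon_1(e^{\varepsilon_1}-1),\;T\delta_1+\delta'\Big).$$

The last lemma transfers agreement from a sample to a ghost sample. It applies when one of the two predictors is private and the other comes from a finite set.

**Lemma A.3.** *Let $\sigma$ be uniform on $\{0,1\}^n$, and let $C\ge1$. Let $o$ be a random object such that*
$$\Pr[o\in O\mid\sigma]\le C\Pr[o\in O\mid\sigma']+\delta'$$
*for every event $O$, whenever $\sigma$ and $\sigma'$ differ in one bit. Let $\mathcal N$ be a finite set. For $j\in[n]$, let $\ell_j(o,\nu,s)\in\{0,1\}$ be a fixed function of $o$, $\nu\in\mathcal N$, and $s\in\{0,1\}$. Then every random $\nu^*\in\mathcal N$, however it depends on $(\sigma,o)$, satisfies*
$$\mathbb E\sum_j\ell_j(o,\nu^*,1-\sigma_j)\le4C\Big(\mathbb E\sum_j\ell_j(o,\nu^*,\sigma_j)+\ln|\mathcal N|\Big)+2n\delta'.$$

*Proof.* Let $c=1/(4C)$, and define
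$$\Phi_j=\sum_{\nu\in\mathcal N}\exp\Big(\sum_{i\le j}\big(c\,\ell_i(o,\nu,1-\sigma_i)-\ell_i(o,\nu,\sigma_i)\big)\Big).$$
Let $f_j(s)\in[0,1]$ be the average of $\ell_j(o,\nu,s)$ when $\nu$ is weighted by its term in $\Phi_{j-1}$. The function $f_j$ depends only on $o$ and $\sigma_1,\dots,\sigma_{j-1}$.

Since $c\le\frac14$, we have $e^{c\ell'-\ell}-1\le2c\ell'-\ell/2$ for all $\ell,\ell'\in\{0,1\}$. Therefore
$$\ln\Phi_j-\ln\Phi_{j-1}\le2cf_j(1-\sigma_j)-\tfrac12f_j(\sigma_j).$$
Apply the hypothesis to $\sigma$ and to $\sigma$ with bit $j$ flipped, and then average over $\sigma$. This gives
$$\mathbb Ef_j(1-\sigma_j)\le C\,\mathbb Ef_j(\sigma_j)+\delta'.$$
Each increment of $\ln\Phi_j$ thus has expectation at most $2c\delta'$, so $\mathbb E\ln\Phi_n\le\ln|\mathcal N|+2cn\delta'$. Bounding $\Phi_n$ from below by the term of $\nu^*$ and dividing by $c$ completes the proof. ∎
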